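# Broken adaptive ridge regression and the breakup of correlated groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The broken adaptive ridge (BAR) estimator is credited with a grouping effect because of an inequality that compares two highly correlated covariates when both are selected. This paper asks how many members of a correlated group BAR actually selects. In the latent factor model used to illustrate grouping, the answer is governed by the capacity $C\approx B\{n(1-\rho)/\lambda_n\}^{1/2}$, where $B$ is the total coefficient of the group, $\rho$ its correlation and $\lambda_n$ the penalty. A group of fixed size $m$ is kept whole if $C>m$, is broken up if $C<m$, and is reduced to one covariate if $C<2$. Thus high correlation destroys grouping. When $C\to\infty$ and $C=m^{o(1)}$, BAR keeps $C^{1-Q(\phi)+o(1)}$ covariates, where $Q(\phi)=\prod_{\nu\ge0}(1-2^{-\nu}\phi)$ and $\phi$ is an explicit phase. The exponent oscillates between $0.711\ldots$ and $1$ as the initial ridge parameter varies. We also obtain a limit law for the number selected and the exponent for polynomially large $C$. It follows that BAR can predict polynomially worse than the $L_0$-penalized estimator it is meant to approximate.

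**Keywords:** Collinearity; Grouping effect; $L_0$-penalized regression; Phase transition; Random energy model

## 1. Introduction

When several covariates measure nearly the same quantity, one often wants a variable selection method to keep them together and give them similar coefficients. Zou and Hastie [14] established such a grouping effect for the Elastic Net. Best subset selection behaves in the opposite way, since a near copy of a selected covariate adds little to the fit.

The BAR estimator of Dai et al. [4] is the limit of iteratively reweighted ridge regressions, a scheme also studied in [7, 8] and reviewed in [1]. Dai et al. proved an oracle property for well-conditioned designs. They also showed that its coefficients satisfy

$$|1/\hat\beta_i^*-1/\hat\beta_j^*|\le \|\mathbf y\|\,\|\mathbf x_i-\mathbf x_j\|/\lambda_n\qquad\text{whenever }\hat\beta_i^*\hat\beta_j^*\ne0,\tag{1}$$

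and concluded that BAR groups correlated covariates. Versions of (1) have since been obtained for Cox regression [10], competing risks [11], censored linear models [13] and, most recently, high-dimensional vector autoregressions [3]. All of them assume that both covariates have been selected. To our knowledge, it has not been determined when this happens. The fixed point equations behind (1) cannot decide the matter, because they have solutions with many different supports. One must follow the algorithm from its ridge initial value to its limit.

We carry out this analysis for the latent factor model used to demonstrate grouping in [4, 14], in an asymptotic regime akin to the nearly singular designs of Knight and Fu [12]. First, we find the sharp threshold at which a group of fixed size breaks up. In this model, whenever the right-hand side of (1) is small, only one member of the group is selected. Second, we count the selected members of a large group. The count follows a power law whose exponent depends periodically on the logarithm of a noise parameter, and we identify its random prefactor. Third, we show that BAR then keeps polynomially fewer members than best subset selection does.

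Three earlier ideas enter the analysis. Gorodnitsky and Rao [8] observed that the nonsparse fixed points of the noiseless iteration are unstable. Frommlet and Nuel [7] studied the scalar recursion that arises for orthogonal designs. Finally, the early iterates turn out to be Gibbs weights of Derrida's random energy model [6], whose freezing transition and low-temperature Poisson limit are classical [2]. The new work lies in this reduction and in controlling the infinitely many iterations after freezing, each of which changes the exponent.

Section 2 describes the estimator and the model. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. The estimator and the group model

Consider the model $\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon$ with $\mathbf X=(\mathbf x_1,\dots,\mathbf x_{p_n})\in\mathbb R^{n\times p_n}$. For $\xi_n,\lambda_n>0$, let

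$$\hat{\boldsymbol\beta}^{(0)}=\arg\min_{\boldsymbol\beta}\{\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\xi_n\|\boldsymbol\beta\|^2\},$$

$$\hat{\boldsymbol\beta}^{(k)}=\arg\min_{\boldsymbol\beta}\Big\{\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda_n\sum_j\beta_j^2/(\hat\beta_j^{(k-1)})^2\Big\},\qquad k\ge1,\tag{2}$$

where a zero coordinate stays zero. The BAR estimator is $\hat{\boldsymbol\beta}^*=\lim_k\hat{\boldsymbol\beta}^{(k)}$.

The covariates are partitioned into groups $G_1,\dots,G_q$ of sizes $m_1,\dots,m_q$, with

$$\mathbf x_j=\mathbf f_g+\tau_g\mathbf e_j,\qquad \beta_{0j}=B_g/m_g\qquad(j\in G_g).\tag{3}$$

The factors $\mathbf F=(\mathbf f_1,\dots,\mathbf f_q)$ are deterministic and may be correlated. The $\mathbf e_j$ are independent $\mathcal N(\mathbf 0,\mathbf I_n)$ vectors, independent of $\boldsymbol\varepsilon$. Both $m_g$ and $\tau_g$ may depend on $n$, and $\tau_g>0$ whenever $m_g\ge2$. An ordinary covariate is a group with $m_g=1$ and $\tau_g=0$.

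We study the first group and write $m,\tau,B$ for $m_1,\tau_1,B_1$. Define

$$K_n=\#\{j\in G_1:\hat\beta_j^*\ne0\},\qquad C_n=B\tau\sqrt{n/\lambda_n}.$$

We call $C_n$ the *capacity* of the group. Under the conditions below, the correlation $\rho$ within the group satisfies $1-\rho\sim\tau^2$, so higher correlation means lower capacity.

**Remark 1.** [Mechanism] The following informal picture may help. Rescale the coefficients of the group so that they sum to $C_n$. One iteration then applies $w\mapsto w^2/(1+w^2)$ to each of them and restores the sum. Near the equal split, this multiplies differences by $2/\{1+(C_n/m)^2\}$. If $C_n\ll m$, the chance differences in the ridge estimate therefore double at each step until the largest coefficients saturate. Since doubling is discrete, the last steps overshoot, and the size of the overshoot determines $K_n$.

## 3. Large-sample behavior of BAR on a group

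### 3.1. Groups of fixed size

We use the following conditions.

- **(C1)** The errors are independent and identically distributed with mean zero, variance $\sigma^2>0$ and finite fourth moment.
- **(C2)** The numbers $q,B_1,\dots,B_q$ are fixed, $B>0$, $\|\mathbf f_g\|^2=n$ for all $g$, and $\lambda_{\min}(\mathbf F^\top\mathbf F/n)$ is bounded away from zero.
- **(C3)** With $A_n=\xi_n+p_n\lambda_n+n\max_g\tau_g^2$ and $\delta_n=(p_nA_n/n)^{1/2}$, we have $\lambda_n\to\infty$ and $\delta_n\to0$.

For fixed $p_n$, the condition $\delta_n\to0$ says only that $\xi_n/n$, $\lambda_n/n$ and the $\tau_g$ tend to zero. Under (C1)–(C3), $\hat{\boldsymbol\beta}^*$ exists with probability tending to 1, by Lemmas 1 and 2.

**Theorem 1** (Grouping threshold). *Assume (C1)–(C3). Let $m\ge2$ be fixed and $C_n\to C_\infty\in[0,\infty]$. If $C_\infty=0$, assume also that $\xi_n\to\infty$.*

*(i) If $C_\infty>m$, then $\hat\beta_j^*\to B/m$ in probability for every $j\in G_1$. In particular, $\Pr(K_n=m)\to1$.*

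*(ii) If $C_\infty<m$, then with probability tending to 1,*
$$1\le K_n\le\max(1,C_\infty),$$
*and the selected members are those with the $K_n$ largest values of $\mathbf e_j^\top\boldsymbol\varepsilon$. In particular, exactly one member is selected if $C_\infty<2$.*

**Remark 2.** [The grouping inequality] The right-hand side of (1) has order $C_n\sqrt{n/\lambda_n}$, and $n/\lambda_n\to\infty$. If this bound stays finite, then $C_n\to0$, and Theorem 1 leaves no pair in the group to which (1) applies.

The simulation in [4, Section 4.2] agrees with Theorem 1. It has $n=200$, $m=3$, covariate noise of standard deviation $0.1$, $\lambda_n=0.043$, and group totals $6$ and $1.2$. The capacities are about $41$ and $8.2$, so both groups lie above the threshold.

### 3.2. Large groups

Now let $m\to\infty$ and put $\ell=\ln m$. The imbalance that the noise introduces into the first iterates is measured by

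$$\kappa_n=\sigma\tau\sqrt n\left\{\frac{m}{B(\xi_n+n\tau^2)}+\frac{B}{m\lambda_n}\right\}.$$

We add one condition.

- **(C4)** $m\to\infty$, $\lambda_n/\ell\to\infty$, $\delta_n\le\ell^{-2}$, $\kappa_n\le\ell^{-4}$ and $\ln(1/\kappa_n)=m^{o(1)}$.

The upper bound on $\kappa_n$ ensures that the initial ridge estimator does group the covariates, with coefficients $\{1+o_p(1)\}B/m$.

Define the *phase* $\phi_n$ as the unique number in $[1/2,1)$ of the form $\sqrt{2\ell}/(2^k\kappa_n)$ with $k$ an integer. Set

$$Q(\phi)=\prod_{\nu\ge0}(1-2^{-\nu}\phi),\qquad J(\omega)=\frac{\pi\omega}{\sin\pi\omega},\qquad D(\phi)=\prod_{\nu\ge1}J(2^{-\nu}\phi)^{-2^{-\nu}\phi\,Q(2^{-\nu-1}\phi)}.$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. Then $S_\phi=\sum_i\Gamma_i^{-1/\phi}$ is a positive stable variable of index $\phi$.

**Theorem 2** (Number of selected covariates). *Assume (C1)–(C4), $C_n\to\infty$ and $\phi_n\to\phi\in(1/2,1)$.*

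*(i) If $\ln C_n=o(\ell)$, then $\ln K_n/\ln C_n\to1-Q(\phi)$ in probability.*

*(ii) If $\ln C_n=o(\sqrt\ell)$, then*
$$\frac{K_n}{C_n^{\,1-Q(\phi_n)}}\rightsquigarrow D(\phi)\,S_\phi^{-\phi\,Q(\phi/2)}.$$

The exponent $1-Q(\phi)$ increases from $1-\prod_{\nu\ge1}(1-2^{-\nu})=0.7112\ldots$ to $1$ as $\phi$ goes from $1/2$ to $1$.

**Remark 3.** [Dependence on the ridge parameter] Take $q=1$, $m=\lfloor n^{1/7}\rfloor$, $\lambda_n=n^{1/4}$, $\xi_n\asymp n^{1/3}$, and $C_n\to\infty$ with $C_n=n^{o(1)}$. Then (C3) and (C4) hold, and $\kappa_n\sim\sigma\tau\sqrt n\,m/(B\xi_n)$. Doubling $\xi_n$ leaves the limiting exponent unchanged, but changing $\xi_n$ by a factor smaller than two can move it to any point of $(0.7112\ldots,1)$. The insensitivity to $\xi_n$ reported empirically in [4] therefore does not extend to large groups.

The same effect occurs when the capacity is a power of the group size.

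**Theorem 3** (Polynomial capacity). *Assume (C1)–(C4), $\ln C_n/\ell\to\alpha\in(0,1)$ and $\phi_n\to\phi$. Put $\gamma=\sqrt{1-\alpha}$ and suppose that $\log_2(\gamma\phi)$ is not an integer. Let $b$ be the number of the form $2^i/\phi$, $i\in\mathbb Z$, that lies in $(\gamma,2\gamma)$, and define*

$$\zeta_0=\min\Big(1,\ b,\ \frac b4+\frac{\gamma^2}b\Big),\qquad \zeta_{\nu+1}=\zeta_\nu-\frac{\zeta_\nu^2-\gamma^2}{2^{\nu+1}b}.$$

*Then $\zeta_\nu$ decreases to a limit $\zeta_\infty$, and in probability*

$$\frac{\ln K_n}{\ln C_n}\to\frac{1-\zeta_\infty^2}{\alpha}\in[\,1-Q(1/2),\,1).$$

### 3.3. Comparison with $L_0$-penalized regression

Let $\tilde{\boldsymbol\beta}$ minimize $\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+4\lambda_n\|\boldsymbol\beta\|_0$. The factor 4 matches the thresholds of the two methods for orthogonal designs [7], and any other positive constant gives the same result. Write $\mathcal L(\boldsymbol\beta)=\|\mathbf X(\boldsymbol\beta-\boldsymbol\beta_0)\|^2$.

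**Theorem 4.** *Assume the conditions of Theorem 2(i) or Theorem 3, with $m_g=1$ for $g\ge2$. Then $\|\tilde{\boldsymbol\beta}\|_0$ has exact order $C_n$ in probability, and $\mathcal L(\tilde{\boldsymbol\beta})=O_p(\lambda_nC_n)$. On the other hand, for some $c>0$,*
$$\Pr\{\mathcal L(\hat{\boldsymbol\beta}^*)\ge c\lambda_nC_n^2/K_n\}\to1.$$

So BAR groups less than best subset selection. In the setting of Theorem 2, its prediction loss is larger by a factor of at least $C_n^{Q(\phi)-o_p(1)}$.

**Remark 4.** [Standardization] Theorems 1–4 remain true if the columns are rescaled to length $\sqrt n$ before fitting. This is verified after Lemma 2.

## 4. Discussion

In model (3), BAR keeps a group together only when its members differ enough for the penalty to tolerate all of them. What it inherits from ridge regression is transient. In the setting of Theorem 1, inequality (A.5) below shows that every fixed iterate $\hat{\boldsymbol\beta}^{(k)}$ has asymptotically equal coefficients on the group, even when the limit keeps a single member. This gives a further reason to consider a fixed number of iterations, as in [9].

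Our results concern the algorithm (2). Coordinatewise algorithms [3, 11] solve the same fixed point equations but may reach other solutions. We have not treated the boundary case $C_\infty=m$, the one exceptional phase in each of Theorems 2 and 3, or initial estimators that are already badly unbalanced. The large-group results are asymptotic in $\ln m$, and we make no claim about their accuracy for small groups.

## Appendix A. Proofs of the theorems

We drop the subscript $n$ from $C,K,A,p,\xi,\lambda,\delta,\kappa$. Put

$$a=n\tau^2,\qquad \mu=\frac Cm,\qquad s=\frac\sigma{\sqrt\lambda},\qquad \kappa'=\frac{as}{(a+\xi)\mu},\qquad\kappa''=s\mu,$$

so that $\kappa=\kappa'+\kappa''$. For $j\in G_1$, define

$$w_j^{(k)}=\sqrt{a/\lambda}\;\hat\beta_j^{(k)},\qquad Z_j=\mathbf e_j^\top\boldsymbol\varepsilon/\|\boldsymbol\varepsilon\|.$$

Given $\boldsymbol\varepsilon\neq\mathbf 0$, the $Z_j$ are independent standard normal variables. With $h(w)=w^2/(1+w^2)$, let

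$$h_j^{(0)}=\frac a{a+\xi},\qquad h_j^{(k)}=h(w_j^{(k-1)}),\qquad M_k=\sum_{j\in G_1}w_j^{(k)},\qquad H_k=\sum_{j\in G_1}h_j^{(k)}.$$

From Lemma 2 on, assertions hold with probability tending to 1. The symbols $O$ and $o$ are understood in probability, uniformly over the indices $j$ and $k$ concerned. We write $\operatorname{osc}(\mathbf v)=\max_jv_j-\min_jv_j$ and $\mathbf L_k=(\ln w_j^{(k)})_{j\in G_1}$.

The first lemma is the usual descent argument for reweighted least squares; see [1].

**Lemma 1.** *If $\mathbf X$ has full column rank, then $\hat{\boldsymbol\beta}^{(k)}$ converges.*

**Proof.** Assume $\mathbf y\ne\mathbf 0$ and let $\mathbf r_k=\mathbf y-\mathbf X\hat{\boldsymbol\beta}^{(k)}$. Comparison with $\boldsymbol\beta=\mathbf 0$ gives $\|\mathbf r_k\|\le\|\mathbf y\|$, so the iterates are bounded. The normal equations read

$$\lambda\hat\beta_j^{(k)}=(\hat\beta_j^{(k-1)})^2\,\mathbf x_j^\top\mathbf r_k.$$

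A coordinate whose absolute value falls below $\lambda/(2\|\mathbf x_j\|\|\mathbf y\|)$ is thus at least halved at every later step. The remaining coordinates, indexed by $T$, stay away from zero.

Let $\Psi(\mathbf v)=\|\mathbf y-\mathbf X_T\mathbf v\|^2+\lambda\sum_{j\in T}\ln v_j^2$. Minimality in (2) with respect to the coordinates in $T$, together with $\ln x\le x-1$, gives

$$\Psi(\hat{\boldsymbol\beta}_T^{(k-1)})-\Psi(\hat{\boldsymbol\beta}_T^{(k)})\ge\|\mathbf X_T(\hat{\boldsymbol\beta}_T^{(k)}-\hat{\boldsymbol\beta}_T^{(k-1)})\|^2-O(2^{-k}).$$

Hence the increments tend to zero, and the set of limit points is connected. Each limit point solves $v_j\mathbf x_j^\top(\mathbf y-\mathbf X_T\mathbf v)=\lambda$ for $j\in T$. The leading forms $v_j(\mathbf X_T^\top\mathbf X_T\mathbf v)_j$ have no common nonzero complex root, because all principal minors of $\mathbf X_T^\top\mathbf X_T$ are positive. The system has no solutions at infinity and therefore has finitely many solutions. So there is only one limit point. ∎

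**Lemma 2.** *Under (C1)–(C3), $\mathbf X$ has full column rank, and the following hold for all $k\ge0$ and $j\in G_1$.*

*(a) $M_k=C\{1+O(\delta)\}$.*

*(b) $w_j^{(k)}=h_j^{(k)}\psi_j^{(k)}$, where $\psi_j^{(k)}=t_k+s\{Z_j+O(\delta)\}$ and $t_k$ does not depend on $j$.*

*(c) Suppose that $(s+\kappa')(1+\max_j|Z_j|)=o(1)$. Then all $w_j^{(k)}$ are positive and $w_j^{(0)}=\mu\{1+o(1)\}$. For $k\ge1$, we have $H_k\le M_{k-1}/2$ and $\psi_j^{(k)}=M_k/H_k+o(1)\ge1$. Consequently, $u_j^{(k)}=1/w_j^{(k)}$ satisfies*

$$u_j^{(k)}=\{1+o(1)\}\frac{H_k}C\{1+(u_j^{(k-1)})^2\},\qquad H_k=\sum_{j\in G_1}\frac1{1+(u_j^{(k-1)})^2}.\tag{A.1}$$

**Proof.** Let $\mathbf E=(\mathbf e_1,\dots,\mathbf e_p)$ and $\mathbf V=(\mathbf F,\mathbf E)$. The singular values of $\mathbf E$ lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [5]. The expected squared Frobenius norm of $\mathbf F^\top\mathbf E$ is $qnp$. Hence

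$$\mathbf V^\top\mathbf V=\operatorname{diag}(\mathbf F^\top\mathbf F,n\mathbf I_p)+\mathbf R,\qquad\|\mathbf R\|=O(\sqrt{np})=o(n).$$

In particular, the eigenvalues of $\mathbf V^\top\mathbf V/n$ lie between two positive constants.

Let $\boldsymbol\Delta(\boldsymbol\beta)$ be the vector whose first $q$ entries are $\sum_{j\in G_g}\beta_j-B_g$ and whose other entries are $\tau_g(\beta_j-\beta_{0j})$, $j\in G_g$. Then $\mathbf X(\boldsymbol\beta-\boldsymbol\beta_0)=\mathbf V\boldsymbol\Delta(\boldsymbol\beta)$. Since $\boldsymbol\Delta$ is injective, $\mathbf X$ has full rank.

The projection of $\boldsymbol\varepsilon$ on the range of $\mathbf V$ has squared norm $O(p)$, which is at most $A$. So if $\hat{\boldsymbol\beta}$ minimizes the residual sum of squares plus a penalty $P$, then for every $\boldsymbol\beta'$,

$$\tfrac12\|\mathbf V\boldsymbol\Delta(\hat{\boldsymbol\beta})\|^2+P(\hat{\boldsymbol\beta})\le3A+2\|\mathbf V\boldsymbol\Delta(\boldsymbol\beta')\|^2+P(\boldsymbol\beta').\tag{A.2}$$

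We claim that $\boldsymbol\Delta_k=\boldsymbol\Delta(\hat{\boldsymbol\beta}^{(k)})$ satisfies $\|\boldsymbol\Delta_k\|^2\le c_1A/n$ for all $k$, with a fixed constant $c_1$. For $k=0$, take $\boldsymbol\beta'=\boldsymbol\beta_0$ in (A.2).

If the claim holds at $k$, then $T_g=\sum_{j\in G_g}|\hat\beta_j^{(k)}|\ge|B_g|/2$ for large $n$, because $A/n\to0$. Take $\beta_j'=B_g|\hat\beta_j^{(k)}|/T_g$ for $j\in G_g$, interpreted as zero if $B_g=0$. Its penalty at step $k+1$ is at most $4p\lambda$, and $\|\boldsymbol\Delta(\boldsymbol\beta')\|^2\le\sum_g\tau_g^2B_g^2$. These bounds involve neither $k$ nor $c_1$, so (A.2) closes the induction. The claim implies (a).

For $j\in G_1$, substituting $\mathbf r_k=\boldsymbol\varepsilon-\mathbf V\boldsymbol\Delta_k$ gives

$$\mathbf x_j^\top\mathbf r_k+a\hat\beta_j^{(k)}=(\mathbf f_1^\top\mathbf r_k+aB/m)+\tau\{\|\boldsymbol\varepsilon\|Z_j-(\mathbf R\boldsymbol\Delta_k)_{q+j}\}.$$

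Define $\psi_j^{(k)}$ as this quantity divided by $\sqrt{a\lambda}$. The normal equations say exactly that $w_j^{(k)}=h_j^{(k)}\psi_j^{(k)}$. Part (b) now follows from $\|\boldsymbol\varepsilon\|=\sigma\sqrt n+O(1)$, $\max_j|Z_j|=O(\sqrt p)$ and $\|\mathbf R\boldsymbol\Delta_k\|=O(\sqrt n\,\delta)$.

With $\bar Z$ the average of the $Z_j$, part (b) gives

$$w_j^{(0)}=\mu\big[M_0/C+\kappa'\{Z_j-\bar Z+O(\delta)\}\big],\tag{A.3}$$

which proves (c) for $k=0$. For $k\ge1$, the ratio $M_k/H_k$ is a weighted average of the $\psi_j^{(k)}$, whose oscillation is $o(1)$. If the $w_j^{(k-1)}$ are positive, then $h(w)\le w/2$ gives $H_k\le M_{k-1}/2$. Hence $\psi_j^{(k)}\ge2-o(1)$, and (c) follows by induction. ∎

To verify Remark 4, note that (2) is equivariant under column scaling. In the original coordinates, standardization only replaces the initial ridge weight of $j\in G_1$ by

$$\xi\|\mathbf x_j\|^2/n=\xi\{1+\tau^2+O(\tau\sqrt{p/n})\},$$

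and the other weights by $\xi\{1+o(1)\}$. By (A.2), $\xi|\hat\beta_j^{(0)}|=O(A)$. The last term in braces therefore contributes $s\,O(A\sqrt p/n)=s\,O(\delta)$ to $\psi_j^{(0)}$. So Lemma 2 holds with $\xi(1+\tau^2)$ in place of $\xi$. This multiplies $\kappa$ by $1+O(\delta^2)$, which affects none of the conclusions.

Under (C4), we use the following consequences of the Gaussian tail estimate and Chebyshev's inequality:

$$\max_j|Z_j|\le\sqrt{2\ell},\qquad\#\{j:Z_j\ge z\sqrt{2\ell}\}=m^{1-z^2+o(1)}\quad\text{for fixed }z\in[0,1).\tag{A.4}$$

In particular, Lemma 2(c) applies. Put $\theta_k=2^k\kappa$.

**Lemma 3.** *Assume (C1)–(C4) and $C\le m^{(1-r)^2-c}$ for constants $r\in(0,1)$ and $c>0$. Then, for all $k$ with $\ell^{-2}\le\theta_k\le2r\sqrt{2\ell}$,*

$$w_j^{(k)}=\{1+o(1)\}\,C\,e^{\theta_kZ_j}\Big/\sum_{i\in G_1}e^{\theta_kZ_i}.$$

**Proof.** We may assume that the $O(\delta)$ terms in Lemma 2 are at most $\ell^{-3/2}$ in absolute value. Let $W_k=\max_jw_j^{(k)}$. Componentwise,

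$$\mathbf L_{k+1}=2\mathbf L_k-\ln\{1+(\mathbf w^{(k)})^2\}+\ln\boldsymbol\psi^{(k+1)}.$$

The oscillation of the middle term is at most $W_k^2\min\{1,2\operatorname{osc}(\mathbf L_k)\}$.

Let $k_1$ be the last $k$ with $\theta_k\le\ell^{-2}$, and put $\eta_k=\operatorname{osc}\{\mathbf L_k-(\theta_k-\kappa'')\mathbf Z\}$. Taking logarithms in (A.3) gives $\eta_0=O(\kappa/\ell)$.

Suppose that $k<k_1$ and $\eta_k\le\theta_k$. Then $\operatorname{osc}(\mathbf L_k)=O(\theta_k\sqrt\ell)$, so $w_j^{(k)}=\mu\{1+O(\ell^{-3/2})\}$. Since $\mu\le m^{-c}$, Lemma 2 yields $t_{k+1}=\mu^{-1}\{1+O(\ell^{-3/2})\}$ and

$$\ln\psi_j^{(k+1)}=\ln t_{k+1}+\kappa''Z_j+O(\kappa/\ell).$$

Therefore

$$\eta_{k+1}/\theta_{k+1}\le\eta_k/\theta_k+O(\mu^2\sqrt\ell+2^{-k}/\ell).$$

Because $k_1=m^{o(1)}$, induction gives $\eta_k=O(\theta_k/\ell)$ for all $k\le k_1$. Put $\eta_k'=\operatorname{osc}(\mathbf L_k-\theta_k\mathbf Z)$. Since $\kappa''\le\ell^{-4}$, we obtain $\eta'_{k_1}=O(\ell^{-3})$.

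Now suppose that $k\ge k_1$, $\theta_k\le r\sqrt{2\ell}$ and $\eta_k'\le1$. Using only the indices with $Z_i\ge r\sqrt{2\ell}$, we get from (A.4) that

$$\sum_ie^{\theta_k(Z_i-\max_jZ_j)}\ge m^{1-r^2-2r(1-r)+o(1)}=m^{(1-r)^2+o(1)}.$$

Thus $W_k\le m^{-c/2}$. Since $H_{k+1}\le W_kM_k$, we have $\psi_j^{(k+1)}\ge1/(2W_k)$, and so $\operatorname{osc}(\ln\boldsymbol\psi^{(k+1)})=o(W_k)$. It follows that $\eta'_{k+1}\le2\eta'_k+m^{-c/2}$.

Over the stated range, the total amplification is $\theta_k/\theta_{k_1}=O(\ell^{5/2})$. Induction therefore gives $\eta_k'=O(\ell^{-1/2})$ throughout that range, and Lemma 2(a) supplies the normalization. ∎

**Proof of Theorem 1.** We have $\kappa'\le\min\{s/\mu,\ \sigma m/(2B\sqrt\xi)\}\to0$, so Lemma 2(c) applies and $\operatorname{osc}(\mathbf L_0)=o(1)$. Since $d\ln h/d\ln w=2/(1+w^2)$,

$$\operatorname{osc}(\mathbf L_{k+1})\le\frac2{1+\min_j(w_j^{(k)})^2}\operatorname{osc}(\mathbf L_k)+o(1).\tag{A.5}$$

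(i) By Lemma 2(a), there is a constant $c>0$ such that $\operatorname{osc}(\mathbf L_k)\le c$ implies $\min_jw_j^{(k)}\ge1+c$. The factor in (A.5) is then bounded by a constant smaller than 1. Induction gives $\sup_k\operatorname{osc}(\mathbf L_k)=o(1)$, and Lemma 2(a) completes the proof.

(ii) As $m$ is fixed, the gaps between the $Z_j$ dominate the $O(\delta)$ terms in Lemma 2(b). Hence $Z_i>Z_j$ implies $\inf_k(\psi_i^{(k)}-\psi_j^{(k)})>0$. Because $h$ is increasing on $(0,\infty)$, it follows that $w_i^{(k)}>w_j^{(k)}$ for all $k$. This proves the assertion about which members are selected.

If both limits $w_i\ge w_j$ are positive, then $\psi_j^{(k)}\to w_j+1/w_j$, and similarly for $i$. Thus

$$(w_i-w_j)\{1-1/(w_iw_j)\}>0.$$

This forces $w_iw_j>1$, and hence $w_i+w_j>2$. If $K\ge2$, averaging over the selected pairs gives $K<\lim_kM_k=C_\infty+o(1)$. Since $K$ is an integer, $K\le C_\infty$. Finally, $K\ge1$ by Lemma 2(a). ∎

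**Proof of Theorem 2.** Relabel the group so that $Z_1>\dots>Z_m$. Let $k_0$ satisfy $\theta_{k_0}=\sqrt{2\ell}/\phi_n$, and write $u_{i,\nu}=u_i^{(k_0+\nu)}$ and $\omega_\nu=2^{-\nu}\phi_n$.

*Step 1: the iterate $k_0$.* Let $\bar\Phi$ be the standard normal survival function, and define $z^*$ by $m\bar\Phi(z^*)=1$. Put

$$\Gamma_{i,m}=m\bar\Phi(Z_i),\qquad\chi_i=e^{\theta_{k_0}(Z_i-z^*)},\qquad S_n=\sum_i\chi_i.$$

Lemma 3, with $1/(2\phi)<r<1$, gives $u_{i,0}=\{1+o(1)\}S_n/(C\chi_i)$.

The vector $(\Gamma_{i,m})_{i\le m}$ has the law of $(m\Gamma_i/\Gamma_{m+1})_{i\le m}$. By the strong law of large numbers, $\max_i|\ln(\Gamma_{i,m}/i)|=O(1)$, and $\Gamma_{i,m}/i\to1$ uniformly over $i\ge\ln C$.

We have $\ln\Gamma_{i,m}=\int_{Z_i}^{z^*}\varrho(z)\,dz$, where the normal hazard rate $\varrho$ is increasing and satisfies $z\le\varrho(z)\le z+1/z$ for $z>0$. Also $(z^*)^2=2\ell-\ln\ell+O(1)$, so $\varrho(z^*)\le\sqrt{2\ell}$. For $i\le C$, we have $\bar\Phi(Z_i)=m^{-1+o(1)}$, so $Z_i\sim\sqrt{2\ell}$ and hence $|Z_i-z^*|=O(\ln C/\sqrt\ell)$. These facts give

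$$\ln\chi_i=-\frac{\ln\Gamma_{i,m}}{\phi_n}\Big\{1+O\Big(\frac{\ln C+\ln\ell}\ell\Big)\Big\}\quad(i\le C),\qquad\chi_i\le\Gamma_{i,m}^{-1/\phi_n}\quad(\Gamma_{i,m}\ge1).\tag{A.6}$$

The first relation gives the joint limit of finitely many terms of $S_n$. Since $\phi<1$, the second controls the remaining terms. Therefore $S_n\rightsquigarrow S_\phi$.

Define

$$N_0=(C/S_n)^{\phi_n},\qquad N_{\nu+1}=N_\nu\Big\{\frac C{N_\nu J(\omega_{\nu+1})}\Big\}^{\omega_{\nu+1}}.\tag{A.7}$$

Equivalently,

$$\ln(C/N_{\nu+1})=(1-\omega_{\nu+1})\ln(C/N_\nu)+\omega_{\nu+1}\ln J(\omega_{\nu+1}),$$

where $1\le J(\omega_{\nu+1})\le\pi/2$. Solving this linear recursion shows that, uniformly in $\nu$,

$$\ln(C/N_\nu)=\prod_{i=0}^\nu(1-\omega_i)\,\ln C+O(1),\tag{A.8}$$

and that $N_\nu$ converges to

$$N_\infty=C^{1-Q(\phi_n)}D(\phi_n)\,S_n^{-\phi_nQ(\phi_n/2)}.\tag{A.9}$$

It remains to compare $K$ with $N_\infty$.

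*Step 2: control of all later iterates.* Put $U_{i,\nu}=\max(1,u_{i,\nu})$. Say that step $\nu$ has *width* $d$ if, with $N^\pm=N_\nu e^{\pm d}$,

$$U_{i,\nu}\ge(i/N^+)^{1/\omega_\nu}\quad(i\le m),\qquad U_{i,\nu}\le\max\{1,(i/N^-)^{1/\omega_\nu}\}\quad(i\le C).$$

Suppose this holds with $d=o(\ln C)$. By (A.8), $N^-\to\infty$ and $N^+/C\to0$, uniformly in $\nu$. Since $U^2\le1+u^2\le2U^2$,

$$\lfloor N^-\rfloor/2\le H_{k_0+\nu+1}\le\int_0^\infty\min\{1,(N^+/x)^2\}\,dx=2N^+.$$

Then (A.1) gives, for $i\le m$ and $i\le C$ respectively,

$$u_{i,\nu+1}\ge\frac{N^-}{3C}\Big(\frac i{N^+}\Big)^{1/\omega_{\nu+1}},\qquad u_{i,\nu+1}\le\frac{6N^+}C\max\Big\{1,\Big(\frac i{N^-}\Big)^{1/\omega_{\nu+1}}\Big\}.$$

We have $6N^+\le C$, and both $3\pi/2$ and $6$ are below $e^2$. Comparison with (A.7) therefore shows that step $\nu+1$ has width $d+\omega_{\nu+1}(d+2)$.

Since $\sum_{i>\nu}\omega_i=\omega_\nu$, every later step has width

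$$d'=(d+2)e^{\omega_\nu}-2,$$

which is again $o(\ln C)$. For fixed $n$, now let the iteration index tend to infinity. If $i<N_\infty e^{-d'}$, then eventually $u_i\le1$, so $i$ is selected. If $i>N_\infty e^{d'}$, then $u_i\to\infty$, so $i$ is dropped. We have proved that width $d$ at step $\nu$ implies

$$|\ln(K/N_\infty)|\le(d+2)e^{\omega_\nu}-2+o(1).\tag{A.10}$$

If $\ln C=o(\ell)$, then (A.6) shows that step $0$ has width $o(\ln C)$. Part (i) follows from (A.9) and (A.10).

*Step 3: the prefactor.* Assume $\ln C=o(\sqrt\ell)$. We show that for every fixed $\nu$,

$$\begin{aligned}u_{i,\nu}&=\{1+o(1)\}(i/N_\nu)^{1/\omega_\nu}+o(1)&&(i\le C),\\ u_{i,\nu}&\ge\{1-o(1)\}(i/N_\nu)^{1/\omega_\nu}&&(i>C).\end{aligned}\tag{A.11}$$

For $\nu=0$, this follows from (A.6), where the error in $\ln\chi_i$ is now $o(1)$. The indices $i<\ln C$ are absorbed by the additive $o(1)$.

If (A.11) holds at $\nu$, a Riemann sum gives

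$$H_{k_0+\nu+1}=\{1+o(1)\}N_\nu\int_0^\infty\frac{dx}{1+x^{1/\omega_{\nu+1}}}=\{1+o(1)\}N_\nu J(\omega_{\nu+1}).$$

The indices $i>C$ contribute negligibly because $N_\nu/C\to0$. Substituting in (A.1) and using (A.7) proves (A.11) at $\nu+1$.

By (A.11), each fixed step $\nu$ has width $2^{-\nu}$ with probability tending to 1. Then (A.10) gives $|\ln(K/N_\infty)|\le c\,2^{-\nu}+o(1)$ with an absolute constant $c$. As $\nu$ is arbitrary, $K/N_\infty\to1$. Part (ii) follows from (A.9), the convergence of $S_n$, and the continuity of $D$ and $Q$. ∎

**Proof of Theorem 3.** We have $\gamma<\zeta_0\le b$ and

$$\zeta_{\nu+1}-\gamma=(\zeta_\nu-\gamma)\Big(1-\frac{\zeta_\nu+\gamma}{2^{\nu+1}b}\Big).$$

By induction, the last factor lies between $1-2^{-\nu}(b+\gamma)/(2b)>0$ and $1-2^{-\nu-1}$. Hence $\zeta_\nu$ decreases, and $0<\zeta_\infty-\gamma\le Q(1/2)(1-\gamma)$. Multiplying by $\zeta_\infty+\gamma\le1+\gamma$ gives $0<\zeta_\infty^2-\gamma^2\le Q(1/2)\alpha$, which is the asserted range.

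Put $\tilde Z_j=Z_j/\sqrt{2\ell}$. Applying (A.4) on a finite grid shows that, for every continuous nondecreasing function $f$ on $[-1,1]$,

$$\sum_jm^{f(\tilde Z_j)}=m^{\max_{0\le z\le1}\{1-z^2+f(z)\}+o(1)}.\tag{A.12}$$

Say that an iterate has *profile* $(\vartheta,\zeta)$, where $\vartheta,\zeta>0$, if

$$\max(1,u_j)=m^{2\vartheta(\zeta-\tilde Z_j)_++o(1)}\qquad(j\in G_1).$$

If iterate $k$ has this profile, put $z=\min(1,2\vartheta,\zeta)$. Then (A.12) gives

$$H_{k+1}/C=m^{\gamma^2-z^2-4\vartheta(\zeta-z)+o(1)}.$$

The limiting exponent is nonpositive by Lemma 2(c). By (A.1), iterate $k+1$ therefore has profile

$$\Big(2\vartheta,\ z-\frac{z^2-\gamma^2}{4\vartheta}\Big).\tag{A.13}$$

Choose $r\in(0,1)$ with $(1-r)^2>\alpha$, and a number $\vartheta=2^{-i}b<\min(r,\gamma)$. Along a suitable sequence of indices $k$, we have $\theta_k/\sqrt{2\ell}\to\vartheta$. By Lemma 3 and (A.12), that iterate has profile

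$$\big(\vartheta,\ (\gamma^2+\vartheta^2)/(2\vartheta)\big).$$

The second entry is at least $\gamma$, so (A.13) preserves this form as long as $2\vartheta\le\gamma$. We thus reach the profile $(b/2,\ b/4+\gamma^2/b)$. After that, (A.13) gives the profile $(2^\nu b,\zeta_{\nu+1})$ for each fixed $\nu\ge0$.

Fix $0<\epsilon<\min(\zeta_\infty-\gamma,1-\zeta_\infty)$. Choose $\nu$ so large that $\zeta_{\nu+1}<\zeta_\infty+\epsilon$ and $2^{\nu+1}b\epsilon>3$. At the corresponding iterate,

$$u_j\ge m^3\ \text{ if }\tilde Z_j\le\zeta_\infty-\epsilon,\qquad u_j\le m^{o(1)}\ \text{ if }\tilde Z_j\ge\zeta_\infty+\epsilon.$$

For every $k\ge1$, we have $H_k\ge h(\mu/2)\ge\mu^2/5$. So (A.1) gives $u_j^{(k)}\ge(u_j^{(k-1)})^2/m^2$. Indices of the first kind therefore keep $u_j\ge m^3$ and are dropped in the limit.

By (A.4), all later $H_k$ are then at most $m^{1-(\zeta_\infty-\epsilon)^2+o(1)}\le Cm^{-c}$ for some $c>0$. By (A.1), indices of the second kind have $u_j\le1$ at all later steps and are selected. Hence

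$$m^{1-(\zeta_\infty+\epsilon)^2+o(1)}\le K\le m^{1-(\zeta_\infty-\epsilon)^2+o(1)}.$$

Letting $\epsilon\to0$ completes the proof. ∎

**Proof of Theorem 4.** From the proof of Lemma 2, $\mathcal L(\boldsymbol\beta)$ is comparable to $n\|\boldsymbol\Delta(\boldsymbol\beta)\|^2$. Suppose that $\boldsymbol\beta$ has $N\le m/4$ nonzero entries in $G_1$.

If these entries sum to at least $B/2$, their deviations from $B/m$ sum to at least $B/4$. The Cauchy–Schwarz inequality then gives $\|\boldsymbol\Delta(\boldsymbol\beta)\|^2\ge\tau^2B^2/(16N)$. Otherwise, $\|\boldsymbol\Delta(\boldsymbol\beta)\|^2\ge B^2/4$. Since $\tau\le1$ and $n\tau^2B^2=\lambda C^2$, in both cases

$$\mathcal L(\boldsymbol\beta)\ge c\lambda C^2/\max(N,1).\tag{A.14}$$

As $1\le K=o(m)$, this proves the assertion about BAR.

Let $\boldsymbol\beta'$ spread $B$ equally over $\lceil C\rceil$ members of $G_1$ and agree with $\boldsymbol\beta_0$ outside $G_1$. Then $\mathcal L(\boldsymbol\beta')+4\lambda\|\boldsymbol\beta'\|_0=O(\lambda C)$. The optimality of $\tilde{\boldsymbol\beta}$ gives

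$$\mathcal L(\tilde{\boldsymbol\beta})+4\lambda\|\tilde{\boldsymbol\beta}\|_0\le O(\lambda C)+2\boldsymbol\varepsilon^\top\mathbf V\mathbf d,\qquad\mathbf d=\boldsymbol\Delta(\tilde{\boldsymbol\beta})-\boldsymbol\Delta(\boldsymbol\beta').$$

The vector $\mathbf d$ has at most $\|\tilde{\boldsymbol\beta}\|_0+O(C)$ nonzero entries, and $\|\mathbf V^\top\boldsymbol\varepsilon\|_\infty=O(\sqrt{n\ell})=o(\sqrt{n\lambda})$. Therefore

$$|\boldsymbol\varepsilon^\top\mathbf V\mathbf d|\le o(1)\,(\lambda\|\mathbf d\|_0+n\|\mathbf d\|^2)\le o(1)\,\{\lambda\|\tilde{\boldsymbol\beta}\|_0+\mathcal L(\tilde{\boldsymbol\beta})+\lambda C\}.$$

It follows that $\mathcal L(\tilde{\boldsymbol\beta})=O(\lambda C)$ and $\|\tilde{\boldsymbol\beta}\|_0=O(C)=o(m)$. Applying (A.14) to $\tilde{\boldsymbol\beta}$ gives $C=O(\|\tilde{\boldsymbol\beta}\|_0)$. ∎

## References

[1] Abergel R, Bouaziz O, Nuel G, A review on the adaptive-ridge algorithm with several extensions, Stat. Comput. 34 (2024).

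[2] Bovier A, Kurkova I, Löwe M, Fluctuations of the free energy in the REM and the $p$-spin SK models, Ann. Probab. 30 (2002) 605–651.

[3] Cubadda G, Margaritella L, Prifti O, Broken adaptive ridge in high-dimensional vector autoregressions, arXiv:2611.18227 (2026).

[4] Dai L, Chen K, Sun Z, Liu Z, Li G, Broken adaptive ridge regression and its asymptotic properties, J. Multivariate Anal. 168 (2018) 334–351.

[5] Davidson KR, Szarek SJ, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

[6] Derrida B, Random-energy model: An exactly solvable model of disordered systems, Phys. Rev. B 24 (1981) 2613–2626.

[7] Frommlet F, Nuel G, An adaptive ridge procedure for $L_0$ regularization, PLoS One 11 (2016) e0148620.

[8] Gorodnitsky IF, Rao BD, Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm, IEEE Trans. Signal Process. 45 (1997) 600–616.

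[9] Ho KLK, Masuda H, Adaptive ridge approach to heteroscedastic regression, arXiv:2402.13642 (2024).

[10] Kawaguchi ES, Suchard MA, Liu Z, Li G, Scalable sparse Cox's regression for large-scale survival data via broken adaptive ridge, arXiv:1712.00561 (2017).

[11] Kawaguchi ES, Shen JI, Suchard MA, Li G, Scalable algorithms for large competing risks data, J. Comput. Graph. Statist. 30 (2021) 685–693.

[12] Knight K, Fu W, Asymptotics for lasso-type estimators, Ann. Statist. 28 (2000) 1356–1378.

[13] Sun Z, Liu Y, Chen K, Li G, Broken adaptive ridge regression for right-censored survival data, Ann. Inst. Statist. Math. 74 (2022) 69–91.

[14] Zou H, Hastie T, Regularization and variable selection via the Elastic Net, J. R. Stat. Soc. Ser. B 67 (2005) 301–320.
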